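# How Much Simulation Does Counterfactual Learning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Off-policy evaluation with a deterministic logging policy becomes practical when the analyst can rerun the policy at artificial contexts. We ask how many reruns are needed. Suppose there are $n$ logged observations, contexts are $p$-dimensional, reward differences are constant, and the baseline reward and context density have smoothness $s$. If $p\le 2s+1$, the known-policy rate $n^{-s/(2s+1)}$ needs no simulation. If $p>2s+1$, the minimax rate without simulation is $n^{-2s/(2s+p+1)}$, and order $n^{1-1/p}$ simulator calls are necessary and sufficient to restore the known-policy rate. The upper bounds need no regularity of the decision boundaries. The lower bounds allow fully adaptive calls. For smooth boundaries and a known context density, we also find the exact exchange rate between calls and observations.

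## 1 Introduction

Off-policy evaluation (OPE) uses the log of one policy to predict the reward of another. A deterministic logging policy shows only one action at each context, so comparisons between actions must come from observations near its decision boundaries. Narita, Okumura, Shimizu and Yata (2023) find these observations with the Approximate Propensity Score (APS), the average of the policy over a small ball. They argue that their estimator tolerates high-dimensional contexts, because about $n\delta$ observations lie within distance $\delta$ of a boundary in any dimension.

This argument uses a resource other than the log. For a complex policy, APS is computed by running the policy at many artificial contexts around every observation. The simulation experiments in that paper use five million draws for fifty thousand observations. Reruns may be expensive, and a retired or third-party policy may not be available at all. Is it the simulator that removes the dimension from the rate? If so, how much simulation does it take?

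We answer both questions by treating the logging policy as unknown and allowing $Q$ calls to it.

**Method.** Our estimators compare rewards along short rows of equally spaced contexts, which we call *probes*. Without a simulator, we estimate the required moments from pairs of nearby observations. With a simulator, we first search the log for places where actions mix, and simulate only there. The search works for any number of actions and for stochastic, deterministic and hybrid policies.

**Main Results.** In the worst case over logging policies, simulation improves the rate if and only if $p>2s+1$. In that case, up to $n^{4s/(2s+p+1)}$ calls do not improve it, and the known-policy rate is attained if and only if $Q$ is at least of order $n^{1-1/p}$ (Theorems 1 and 2). For $p=100$ and $s=2$, the simulator improves the rate from $n^{-4/105}$ to $n^{-2/5}$.

For a boundary of smoothness $\alpha$, the critical budget is $Q^*=n^{(p-1)/(p-1+\alpha)}$. Over an explicit range of smaller budgets, $Q$ calls are worth as much as knowing the policy and having $n(Q/Q^*)^{p/(p+1)}$ observations (Theorem 3).

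**Related Work.** Narita and Yata (2021) introduce APS, and Narita et al. (2023) extend it to OPE. Both note that $S$ draws per observation give a simulation error of order $S^{-1/2}$. We know of no earlier lower bound on the number of draws, or method with a sublinear number.

The benchmark $n^{-s/(2s+1)}$ is not new. It is the regression discontinuity rate (Porter 2003) and the minimax rate for integrals over hypersurfaces (Chen and Gao 2026). Cattaneo, Titiunik and Yu (2025) study known assignment boundaries. Mou et al. (2023) and Khan, Saveski and Ugander (2023) study OPE without overlap under structural restrictions on rewards, with no simulation budget.

Our probes adapt differencing methods for partially linear models (Yatchew 1997; Honoré and Powell 2005). Building an instrument by simulating an assignment rule appears in Borusyak and Hull (2023). Second-order U-statistics, mixture lower bounds and the resulting elbow in the rate go back to Robins et al. (2008, 2009); see also Kennedy et al. (2024). The new difficulty in our lower bound is that logged actions impose hard constraints on the boundary, which the analyst can then query adaptively.

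Korostelev and Tsybakov (1993) and Castro and Nowak (2008) study passive and active learning of the boundary itself. That task is more expensive than ours. Locating an $\alpha$-smooth boundary to the required accuracy involves about $n^{(p-1)/(\alpha(2s+1))}$ bits, which is of larger order than $Q^*$ whenever simulation is needed.

## 2 Framework

Let $\mathcal A=\{1,\dots,m\}$ be the actions and $\mathcal X=[0,1]^p$ the contexts, with $m,p\ge2$. The context $X$ has density $f$, and $Y(a)$ is the potential reward of action $a$. A measurable logging policy draws $A\sim ML(\cdot|X)$, independently of the potential rewards given $X$. The log consists of $n$ i.i.d. copies of $(Y,X,A)$, where $Y=Y(A)$.

We write $\|\cdot\|_s$ for the Hölder norm. It bounds the derivatives up to order $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-Hölder constants of those of top order. Fix $s>0$, $L\ge2$ and $\kappa\in(0,1/m)$.

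**Assumption 1 (Constant Conditional Mean Differences).** $E[Y(a)|X=x]=g(x)+\beta_a$, with $\beta_1=0$.

**Assumption 2 (Regularity).** We have $f\ge1/L$, $\|f\|_s\le L$ and $\|g\|_s\le L$. For every $a$, $E[Y(a)^2|X]\le L$ and $\Pr(A=a)\ge\kappa$.

Assumption 1 is the identifying restriction of Narita et al. (2023). Assumption 2 asks only that the logging policy use every action.

**Prediction Target.** For a given counterfactual policy $\pi$, the target is
$$V(\pi)=E\Big[\sum_aY(a)\pi(a|X)\Big].$$

**Simulation Budget.** A procedure sees the log and makes at most $Q$ *calls*. A call names a context $x$ and returns $ML(\cdot|x)$. It may depend on the whole log, on earlier answers and on external randomness. The procedure has no other access to $ML$.

The minimax error $R(n,Q)$ is the infimum of the numbers $r$ such that some procedure satisfies
$$\Pr\big(|\hat V-V(\pi)|>r\big)\le0.1$$
for every distribution and logging policy obeying Assumptions 1 and 2.

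All results hold for every $\pi$ and all sufficiently large $n$. The constants $c,C$, and those implicit in $\asymp$, depend only on $(p,m,s,L,\kappa)$, and on $\alpha$ when it appears.

## 3 Learning without Simulation

**OPE Estimator.** Let $k=m\lceil s\rceil$, fix a bandwidth $\delta$, and put $\mathcal X_\delta=[k\delta,1-k\delta]^p$. A *probe* based at $z\in\mathcal X_\delta$ consists of the contexts
$$x_j=z+jv,\qquad j=0,\dots,k,\qquad v\sim\mathrm{Unif}[-\delta,\delta]^p,$$
with conditionally independent actions $a_j\sim ML(\cdot|x_j)$. Let $\Pi$ be the orthogonal projection in $\mathbb R^{k+1}$ whose kernel consists of the polynomials in $j$ of degree below $\lceil s\rceil$. It nearly removes a smooth baseline reward, but it cannot remove a jump between actions.

For a bounded weight $w\ge0$ on $\mathcal X_\delta$ and a function $F$ of the probe, write $\langle F\rangle=\int w(z)E[F]\,dz$. For $y\in\mathbb R^m$, a function $r(x,a)$ and a choice of $\varphi\in\{1,f\}$, define
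$$T(y,r)=\Big\langle\sum_{j,l}\Pi_{jl}\,(y_{a_j}-y_{a_l})\,\varphi(x_j)f(x_l)\,r(x_l,a_l)\Big\rangle.\tag{1}$$

We construct instruments $\psi_i(y)$, linear in $y$, such that $\sum_i\psi_i(y)r(X_i,A_i)$ is unbiased for $T(y,r)$. With $\hat\beta_1=0$, we solve
$$\sum_i\psi_i(y)(Y_i-\hat\beta_{A_i})=0\quad\text{for all }y\text{ with }y_1=0,\tag{2}$$
and report
$$\hat V(\pi)=\frac1n\sum_i\Big(Y_i-\hat\beta_{A_i}+\sum_a\hat\beta_a\pi(a|X_i)\Big).\tag{3}$$

Each nonzero term of (1) involves only two contexts. When $\varphi=f$, both carry the context density, so pairs of logged observations estimate (1) without any calls. Define
$$r_n^*=n^{-s/(2s+1)},\qquad r_n^0=n^{-2s/(2s+p+1)}.$$

**Theorem 1 (Rate without Simulation).** *We have $R(n,0)\asymp\max\{r_n^*,r_n^0\}$. For every $Q$, we have $R(n,Q)\ge c\,r_n^*$.*

The rate $r_n^0$ is the slower one exactly when $p>2s+1$. About $n\delta$ observations do lie within $\delta$ of a regular boundary. For small $\delta$, however, the log reveals only about $n^2\delta^{p+1}$ of them, namely those with a close neighbor who received another action.

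## 4 Learning with Finite Simulation

**General Logging Policies.** With a simulator we can take $\varphi=1$ and complete a probe around a single observation. To save calls, we cut the context space into thin tubes. In each tube, the log locates one cube of side about $n^{-1/p}$ whose mix of actions is close to that of the whole tube. We simulate only around observations near these cubes.

**Theorem 2 (Critical Simulation Budget).** *Let $p>2s+1$ and $\lambda=\min\{1,Q/n^{1-1/p}\}$. Then*
$$c\min\Big\{r_n^0,\big(n\lambda^{p/(p+1)}\big)^{-\frac s{2s+1}}\Big\}\le R(n,Q)\le C\min\Big\{r_n^0,(n\lambda)^{-\frac s{2s+1}}\Big\}.$$
*In particular:*

*(a) $R(n,Q)\asymp r_n^0$ for all $Q\le n^{4s/(2s+p+1)}$.*

*(b) $R(n,Q_n)=O(r_n^*)$ if and only if $\liminf_n Q_n/n^{1-1/p}>0$.*

The number of calls per observation can therefore tend to zero with no loss in rate. In high dimension it can do so only slowly, however the calls are chosen.

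**Smooth Boundaries.** The consistency theorem of Narita et al. (2023) assumes $C^2$ boundaries for deterministic policies. We next measure what such smoothness saves. Write $x=(x',x_p)$.

**Assumption 3 (Smooth Boundary).** There are two actions, and action 2 is chosen exactly when $x_p>\gamma(x')$. The unknown function $\gamma$ takes values in $[1/4,3/4]$ and satisfies $\|\gamma\|_\alpha\le L$, where $\alpha\ge1$.

Let $R_\alpha(n,Q)$ be the minimax error under Assumptions 1–3 when $f$ is given to the analyst. Define
$$Q_\alpha^*=n^{\frac{p-1}{p-1+\alpha}},\qquad Q_\alpha^0=n^{\frac{2s\,(p-1+\alpha(p+1))}{(p-1+\alpha)(2s+p+1)}},\qquad n_\alpha(Q)=n\min\{1,Q/Q_\alpha^*\}^{\frac p{p+1}}.$$

**Theorem 3 (Exchange Rate between Calls and Observations).**

*(a) If $p-1\le2s\alpha$, then $R_\alpha(n,Q)\asymp r_n^*$ for every $Q\ge0$.*

*(b) If $p-1>2s\alpha$, then $Q_\alpha^0=o(Q_\alpha^*)$, and for every $Q\ge Q_\alpha^0$,*
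$$R_\alpha(n,Q)\asymp n_\alpha(Q)^{-s/(2s+1)}.$$

*(c) If $\alpha=1$ and $p>2s+1$, then $R_1(n,Q)\asymp r_n^0$ for every $Q\le Q_1^0$.*

For Lipschitz boundaries this determines the rate at every budget. For $\alpha=2$, no calls are needed when $p\le4s+1$, and the critical budget is $n^{(p-1)/(p+1)}$ otherwise.

The exponent $p/(p+1)$ comes from screening. We simulate around an observation only if a close logged neighbor received the other action. The chance of passing this screen depends on the observation's own action, through the local share of the other action, which is a version of APS. One extra call removes that dependence exactly.

**Lower Bound.** All the lower bounds follow from one result.

**Proposition 1 (Adaptive Calls).** *Fix $\alpha\ge1$. Restrict the model to $f\equiv1$, rewards in $\{-1,1\}$, and deterministic policies that choose action 1 below the graph of a function with $\|\gamma\|_\alpha\le L$. For $m=2$, also impose Assumption 3. The minimax error is at least $c\,r_n^*$ for every $Q$. If $p-1>2s\alpha$, it is at least*
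$$c\;n_\alpha\big(\max\{Q,Q_\alpha^0\}\big)^{-s/(2s+1)}.$$

For $\alpha=1$ we have $Q_1^0=n^{4s/(2s+p+1)}$ and $n_1(Q_1^0)^{-s/(2s+1)}=r_n^0$. This gives the lower bounds in Theorems 1 and 2.

## 5 Conclusion

When $p>2s+1$, the dimension-free rate of OPE with a deterministic logging policy comes from the ability to simulate the policy. Its worst-case cost is of order $n^{1-1/p}$ calls. Two cases remain open. For intermediate budgets and unrestricted policies, the bounds in Theorem 2 differ in the power of $\lambda$. For $\alpha>1$ and $Q<Q_\alpha^0$, we have no matching upper bound. Our constants also depend on $p$, and our tuning uses the smoothness.

## Appendix A: Notations and Lemmas

Write $d=p-1$. A *cut* is a nonempty proper subset $S\subset\mathcal A$. A probe *crosses* $S$ if it has actions both inside and outside $S$. Let $\nu(S)=\langle1\{\text{the probe crosses }S\}\rangle$.

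### A.1 Probes

**Lemma A.1.** *Suppose $\nu(S)>0$ for every cut. Let $Z_i$ be either $Y_i$ or $1\{A_i\in S'\}$ for a cut $S'$, and let $r(x,a)=E[Z|X=x,A=a]$. Suppose that in each case, and for every cut $S$, the sum $\sum_i\psi_i(1_S)Z_i$ has mean $T(1_S,r)$ and standard deviation at most $\sigma\nu(S)$. If $\delta$ and $\sigma$ are small enough, then with probability at least $0.96$,*
$$|\hat V(\pi)-V(\pi)|\le C(\delta^s+\sigma+n^{-1/2}).$$

*Proof.* Identify functions with their vectors of values along the probe. The sum in (1) equals
$$(\varphi y)^\top\Pi(fr)-\varphi^\top\Pi(yfr).$$
For $y=1_S$, it vanishes unless the probe crosses $S$. Taylor's theorem gives $|\Pi(fg)|+|\Pi\varphi|\le C\delta^s$. Hence
$$|T(1_S,g)|\le C\delta^s\nu(S),\qquad|T(1_S,1_{S'})-G(1_S,1_{S'})|\le C\delta^{\min(s,1)}\nu(S),\tag{4}$$
where $G(y,\tilde y)=\langle\varphi(z)f(z)\,y^\top\Pi\tilde y\rangle$.

Some action occurs more than $\lceil s\rceil$ times in each probe. So if $(y_{a_j})_j$ is a polynomial of degree below $\lceil s\rceil$, it is constant. There are finitely many action patterns, and therefore
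$$|\Pi(y_{a_j})_j|\ge c\max_{j,l}|y_{a_j}-y_{a_l}|.\tag{5}$$

Give each pair of actions the weight $\nu_{ab}=\langle1\{a\text{ and }b\text{ both occur}\}\rangle$, and take a maximum spanning tree on $\mathcal A$. Deleting a tree edge $e$ leaves a component $S_e$ that does not contain action 1. No pair across this cut has weight above $\nu_e$, so $\nu_e\le\nu(S_e)\le m^2\nu_e$.

The vectors $1_{S_e}$ form a basis of $\{y:y_1=0\}$, and $y=\sum_e\theta_e1_{S_e}$ changes by $|\theta_e|$ across $e$. By (5),
$$G(y,y)\ge c\sum_e\nu(S_e)\theta_e^2.$$
The matrix with entries $G(1_{S_e},1_{S_{e'}})/\nu(S_e)$ thus has determinant at least $c$. Its entries are bounded, so its inverse is bounded by Cramer's rule.

Write (2) in this basis and divide row $e$ by $\nu(S_e)$. By (4) and Chebyshev's inequality, with probability at least $0.98$ the coefficient matrix is within $C(\delta^{\min(s,1)}+\sigma)$ of the matrix above, and the residual at the true $\beta$ is at most $C(\delta^s+\sigma)$. On this event $|\hat\beta-\beta|\le C(\delta^s+\sigma)$. Finally, (3) with $\beta$ in place of $\hat\beta$ is an unbiased sample mean with variance at most $C/n$. ∎

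**Lemma A.2.** *Let $I\subset\mathcal X_\delta$ be a cube of side $h\ge\delta$, and let $\theta=\Pr(A\in S|X\in I)$. Then*
$$\int_I\Pr(\text{the probe at }z\text{ crosses }S)\,dz\ge c\,\delta h^{p-1}\theta(1-\theta).$$

*Proof.* Replacing $f$ by the uniform density changes $\theta(1-\theta)$ by a bounded factor, so we make this replacement. Divide $I$ into $J^p$ cells of side between $\delta/4$ and $\delta/2$. Independently in each cell $b$, draw a uniform context and its action, and let $U_b$ indicate that the action is in $S$.

Considering only $x_0$ and $x_1$ shows that the integral is at least $c\delta^p\sum_{b\sim b'}\Pr(U_b\ne U_{b'})$, where the sum is over adjacent cells. Join each pair of cells by a path that changes one coordinate at a time. Each adjacency is used at most $CJ^{p+1}$ times. Hence
$$CJ^{p+1}\sum_{b\sim b'}\Pr(U_b\ne U_{b'})\ge\sum_{b\ne b'}\Pr(U_b\ne U_{b'})\ge2(J^{2p}-J^p)\,\theta(1-\theta),$$
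where the last step uses the concavity of $\theta(1-\theta)$. The claim follows since $J\asymp h/\delta$ and $J\ge2$. ∎

### A.2 Searching the Log

**Lemma A.3.** *Let $\delta\le n^{-1/p}$. From half of the log, with no calls, one can construct $W\subset\mathcal X_\delta$ whose $k\delta$-neighborhood in the sup norm has volume at most $Cn^{-1/p}$. With probability at least $0.98$, the weight $w=1_W$ has $\nu(S)\ge c\delta$ for every cut $S$.*

*Proof.* Let $K$ be a large constant. Choose $J$ so that $h=2^{-J}(1-2k\delta)$ satisfies $K\le nh^p<2^pK$. For each coordinate direction, partition $\mathcal X_\delta$ into tubes of length $2^Jh$ whose other sides equal $h$. Fix a cut $S$, and write $\theta(I)=\Pr(A\in S|X\in I)$ and $H(I)=\theta(I)(1-\theta(I))$.

Draw two independent uniform contexts in $\mathcal X_\delta$. Change the first into the second one coordinate at a time, drawing an independent action at each stage. By Assumption 2, the first and last actions lie on opposite sides of $S$ with probability at least $c$. In that case so do two consecutive actions. Averaging from lines to tubes and using concavity gives
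$$\sum_{\text{tubes }I}H(I)\ge c_1h^{1-p},\tag{6}$$
with $c_1$ independent of $K$.

We now halve each tube repeatedly, using the sliding argument behind the universal chord theorem. The value $\theta(I)$ lies between the values on the two halves of $I$. By continuity, some segment $I'$ of half the length has $\theta(I')=\theta(I)$.

Split the half-sample into batches of sizes $n_j=\lfloor2^{-j/2}n/5\rfloor$, $j=1,\dots,J$. When the current segment $I$ has length $2^jh$, use batch $j$ to choose a half-length segment $I'$ minimizing $|\hat\theta(I')-\hat\theta(I)|$. Here $\hat\theta$ is the empirical share, set to zero on an empty segment.

Each candidate has conditional probability at least $c$ within $I$, and $I$ is independent of batch $j$. Apply the Dvoretzky–Kiefer–Wolfowitz inequality conditionally on the number of batch observations in $I$. It gives
$$E|\theta(I')-\theta(I)|\le4E\sup|\hat\theta-\theta|\le C(n_j2^jh^p)^{-1/2}\le CK^{-1/2}2^{-j/4},$$
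where the supremum is over $I$ and the candidates.

After $J$ steps each tube has become a cube of side $h$, and its value of $H$ has changed by at most $CK^{-1/2}$ in expectation. Take $K$ large and apply Markov's inequality. With probability at least $0.98$, for every $S$, the final cubes satisfy (6) with $c_1/2$.

Let $W$ be the union of the final cubes over all tubes and cuts. There are at most $Ch^{1-p}$ cubes, and almost every point lies in at most $p2^m$ of them. The volume bound follows from $\delta\le h$, and the bound on $\nu(S)$ from Lemma A.2. ∎

### A.3 Cancellation under Hard Constraints

Let $\Xi$ be the space of polynomials of degree at most $p$ on $\mathbb R^d$. Fix a smooth, compactly supported probability density $q$ on $\Xi$. Fix a smooth function $0\le\zeta\le1$, supported in $(-1,1)^d$ and equal to one on the *core* $[-1/2,1/2]^d$.

Let $\mathcal U$ be a box that contains the core and lies in $[-1,1]^d$. Let $(u_i,y_i)$, $i=0,\dots,N-1$, be independent and uniform on $\mathcal U\times[-2,2]$. Let $e$ be a fixed function with $|e+\zeta\xi|\le1$ for all $\xi$ in the support of $q$. Define the signed gaps
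$$t_i(\xi)=y_i-e(u_i)-\zeta(u_i)\xi(u_i).$$

**Lemma A.4.** *For $0<\varepsilon\le1$,*
$$E\Big[1\{u_0\in\text{core}\}\sup_{B,F}\Big|\int B(t_0(\xi))\prod_{i\ge1}F_i(t_i(\xi))\,q(\xi)\,d\xi\Big|\Big]\le C^N\varepsilon^{p+1}.$$
*The supremum is over functions bounded by one in absolute value such that $B$ is supported in $[-\varepsilon,\varepsilon]$, $\int t^jB(t)\,dt=0$ for $j=0,\dots,p$, and each $F_i$ is constant on $(-\infty,-\varepsilon)$ and on $(\varepsilon,\infty)$.*

*Proof.* We move the surface at $u_0$ while holding it fixed at the points with the smallest gaps. By adding points with $F_i\equiv1$, we may assume $N\ge p+2$.

Take a smooth dyadic partition of unity $(\chi_\tau)$ indexed by $\tau\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$. The function $\chi_\varepsilon$ is supported in $|t|\le2\varepsilon$. For $\tau\ge2\varepsilon$, $\chi_\tau$ is supported in $\tau/2\le|t|\le2\tau$, so $F_i\chi_\tau$ is smooth with $j$th derivative $O(\tau^{-j})$. Since $|t_i|\le3$, only $\tau\le6$ matters. Expand every $F_i$ in this partition.

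Fix one term of the expansion, and relabel so that $\tau_1\le\tau_2\le\cdots$. Put $r_i=|u_0-u_i|$. For $j=0,\dots,p$, define
$$P_j(u)=\prod_{i=1}^j\frac{(u-u_i)\cdot(u_0-u_i)}{r_i},\qquad D_j=P_j(u_0)=r_1\cdots r_j,\qquad\Lambda=\max_{0\le j\le p}D_j\tau_{j+1}.$$
Each $P_j$ belongs to $\Xi$, has bounded coefficients, and vanishes at $u_1,\dots,u_j$. We claim that the absolute value of the term is at most
$$C^N\min\{1,\varepsilon/\Lambda\}^{p+1}\operatorname{Vol}\{\xi:|\xi|\le C,\ |t_0|\le\varepsilon,\ |t_i|\le C\tau_i\text{ for all }i\ge1\}.\tag{7}$$

This is immediate if $\Lambda\le C_0\varepsilon$, where $C_0$ is a large constant. Otherwise choose $j$ attaining $\Lambda$. Then $\tau_{j+1}\ge2\varepsilon$. Integrate along lines in the direction $P_j$.

On each line, $t_1,\dots,t_j$ are constant, and $|t_0|\le\varepsilon$ on a parameter interval of length $2\varepsilon/D_j\le\tau_{j+1}$. The product of all factors other than $B$ has $(p+1)$st derivative at most $C^N\tau_{j+1}^{-p-1}$ along the line. Its Taylor polynomial of degree $p$ integrates to zero against $B$. So the line integral is at most $C^N(\varepsilon/\Lambda)^{p+1}$ times the length of the interval. If the integrand is nonzero anywhere on that interval, the whole interval lies in the set in (7). This proves (7).

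Averaging over the $y_i$ bounds the volume in (7) by $C^N\varepsilon\prod_i\tau_i$. Up to a factor $C^N$, summing with weights $\prod_i\tau_i$ is an expectation over i.i.d. variables $\tau_i$ with $\Pr(\tau_i\le a)\le Ca$, independent of the $u_i$. It is therefore enough to prove
$$\Pr(\Lambda\le a)\le C^Na^p,\tag{8}$$
because (8) implies $E\min\{1,\varepsilon/\Lambda\}^{p+1}\le C^N\varepsilon^p$.

The event in (8) requires $\tau_{j+1}\le a/D_j$ for each $j\le p$. Sorting the $\tau_i$ does not change the law of the $u_i$. A union bound over the indices of the $p+1$ smallest $\tau_i$ gives
$$\Pr(\Lambda\le a)\le CN^{p+1}a\;E\prod_{j=1}^p\min\{1,a/D_j\}.$$
The $r_i$ are bounded, so $D_p\le CD_j$. The product is thus at most
$$C\min\{1,a/r_1\}\min\{1,a/D_p\}^{d-1/2}\le C\min\{1,a/r_1\}^{d+1/2}\,(r_2\cdots r_p)^{-(d-1/2)}.$$
Given $u_0$, the $r_i$ are independent with $\Pr(r_i\le r)\le Cr^d$. Hence $Er_i^{-(d-1/2)}\le C$ and $E\min\{1,a/r_1\}^{d+1/2}\le Ca^d$. This proves (8). ∎

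## Appendix B: Proofs

Sections B.1–B.3 prove the upper bounds. A procedure that would exceed its budget stops and reports zero.

### B.1 Proof of Theorem 1

Take $w=1$ and $\varphi=f$. For $j\ne l$, let $K_{jl}$ be the density of $(x_j,x_l)$ when $z$ has Lebesgue measure on $\mathcal X_\delta$. It is at most $C\delta^{-p}$, and both marginals are at most one. With $K=\sum_{j\ne l}\Pi_{jl}K_{jl}$, set
$$\psi_i(y)=\frac1{n(n-1)}\sum_{i'\ne i}K(X_{i'},X_i)(y_{A_{i'}}-y_{A_i}).$$
Then $\sum_i\psi_i(1_S)Z_i$ is a U-statistic with mean (1).

Its kernel has first absolute moment at most $C\nu(S)$ and second moment at most $C\delta^{-p}\nu(S)$. Integrating out either observation gives a function with second moment at most $C\nu(S)$, by the marginal bounds. Hoeffding's variance formula, together with $\nu(S)\ge c\delta$ from Lemma A.2, yields
$$\sigma^2\le C\Big(\frac1{n\delta}+\frac1{n^2\delta^{p+1}}\Big).$$
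Apply Lemma A.1 with $\delta=\max\{n^{-1/(2s+1)},n^{-2/(2s+p+1)}\}$. ∎

### B.2 Proof of Theorem 2

Let $\delta=(n\lambda)^{-1/(2s+1)}$. If $\delta^s\ge r_n^0$, use Theorem 1. Otherwise $\delta\le n^{-2/(2s+p+1)}\le n^{-1/p}$, and Lemma A.3 provides $W$. Condition on it, and take $w=1_W$ and $\varphi=1$.

Use $n'=\lfloor c_0n\lambda\rfloor$ fresh observations, and draw a step $v_i$ for each. For each $l$ with $X_i-lv_i\in W$, form the probe based at that point with step $v_i$. Its $l$th context is $X_i$, so set $a_l^{il}=A_i$. Draw the other actions $a_j^{il}$ using $k$ calls. Define
$$\psi_i(y)=\frac1{n'}\sum_lw(X_i-lv_i)\sum_j\Pi_{jl}\big(y_{a_j^{il}}-y_{A_i}\big).\tag{9}$$

The substitution $z=X_i-lv_i$ shows that the mean is (1). The summands are independent and vanish unless a probe crosses $S$. So the variance is at most $C\nu(S)/n'$, and $\sigma^2\le C/(n'\delta)\le C\delta^{2s}$.

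The expected number of calls is at most $Cn'n^{-1/p}\le Cc_0Q$. For small $c_0$, the budget is exceeded with probability at most $0.02$. Lemma A.1 gives the upper bound. Statements (a) and (b) follow from the two displayed bounds in the theorem. ∎

### B.3 Proof of Theorem 3

The upper bound in (c) follows from Theorem 1. For the other parts, put $\ell=n^{-1/(d+\alpha)}$ and $h=\ell^\alpha$, so that $n\ell^dh=1$ and $nh=Q_\alpha^*$. Split the log into pilot, screening and main samples of size $n'=\lfloor n/3\rfloor$.

**Step 1.** *There is a pilot $\hat\gamma$ in the class of Assumption 3 with $\int|\hat\gamma-\gamma|\le Ch$, with probability tending to one.*

The class has an $h$-net in the sup norm with logarithmic size at most $Ch^{-d/\alpha}=Cnh$ (Kolmogorov and Tikhomirov 1959). Choose the element that misclassifies the fewest pilot actions. The element nearest to $\gamma$ makes at most $C_1nh$ errors with probability tending to one. For large $K$, an element at $L^1$ distance above $Kh$ makes that few errors with probability at most $e^{-cKnh}$, by Chernoff's bound. A union bound proves the claim. We condition on this event.

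**Step 2.** *Part (a) holds.*

Here $h\le n^{-1/(2s+1)}$. Let $\delta=Kn^{-1/(2s+1)}$ with $K$ large. Take a bounded function $\omega$ supported in $[-1,1]$, orthogonal to polynomials of degree below $\lceil s\rceil$, with $\int_0^1\omega=1$. Put $\psi(x)=\delta^{-1}\omega((x_p-\hat\gamma(x'))/\delta)$. Integrating first in $x_p$ gives
$$|E[\psi(X)g(X)]|\le C\delta^s,\qquad E[\psi(X)1\{A=2\}]\ge\frac1L-C\delta^{\min(s,1)}-\frac{Ch}\delta\ge\frac1{2L}.$$
The main-sample means of $\psi(X)Y$ and $\psi(X)1\{A=2\}$ have variance at most $C/(n\delta)$. Their ratio estimates $\beta_2$ at rate $r_n^*$, with no calls. Insert it in (3).

**Step 3.** *Construction for part (b).*

Let $\rho=c_0\min\{1,Q/Q_\alpha^*\}^{1/(p+1)}$ and
$$\delta=\min\{\rho h,(n\rho^p)^{-1/(2s+1)}\}.\tag{10}$$
The two entries of the minimum have the same order at $Q=Q_\alpha^0$. Indeed, $Q_\alpha^0/Q_\alpha^*=(nh^{2s+1})^{-(p+1)/(2s+p+1)}$, which also tends to zero when $d>2s\alpha$. So $\delta\asymp n_\alpha(Q)^{-1/(2s+1)}$ for all $Q\ge Q_\alpha^0$.

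Let $\Gamma(x')$ be $\ell$ times the Lipschitz constant of $\gamma-\hat\gamma$ on the points of $[0,1]^d$ within sup distance $(k+1)\ell$ of $x'$. On that box, $\gamma-\hat\gamma$ is a Taylor polynomial plus a remainder of size $Ch$ and Lipschitz constant $Ch/\ell$. Equivalence of norms on polynomials bounds $\Gamma(x')$ by $C$ times the sum of $h$ and the local average of $|\gamma-\hat\gamma|$. Hence $\int\Gamma\le C_2h$.

For a large constant $C_3$, define
$$B(z)=\big\{x\in\mathcal X:|x'-z'|_\infty\le\rho\ell,\ |x_p-\hat\gamma(x')-z_p+\hat\gamma(z')|\le C_3\rho h\big\},$$
and let $\theta(z)=\Pr(A=2|X\in B(z))$. We use the weight
$$w(z)=n'\Pr(X\in B(z))\,\theta(z)(1-\theta(z)).$$

For a main observation $i$ and $z=X_i-lv_i\in\mathcal X_\delta$, let $N_{il}$ count the screening observations in $B(z)$ whose action differs from $A_i$. If $N_{il}=0$, make no calls. Otherwise complete the probe, draw a context from $f$ conditioned on $B(z)$, and call the simulator for its action $a^*$.

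In (9), replace $w(z)$ by $N_{il}1\{a^*=A_i\}$. Given observation $i$ and $v_i$, this has mean $w(z)$ for either value of $A_i$. The resulting statistic therefore has mean (1) with $\varphi=1$.

**Step 4.** *The procedure meets the budget and the rate.*

Note that $\Pr(X\in B(z))\le C\rho^p/n$. If $N_{il}>0$, the boundary separates $X_i$ from a point of $B(z)$. This forces
$$|X_{ip}-\gamma(X_i')|\le C\rho\,(h+\Gamma(X_i')),$$
an event of probability at most $C\rho h$. The expected number of calls is thus at most $Cnh\rho^{p+1}\le Cc_0^{p+1}Q$. For small $c_0$, the budget is exceeded with probability at most $0.02$.

We have $\Gamma\le4C_2h$ on three quarters of $[0,1]^d$. Suppose $z'$ is in this set and $|z_p-\gamma(z')|\le c\delta$. The probe then crosses with probability at least $c$, because $\gamma$ is Lipschitz. For large $C_3$, both actions occupy a fixed share of $B(z)$, so $w(z)\ge c\rho^p$. Hence $\nu\ge c\rho^p\delta$ for both cuts.

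Crossing requires $|z_p-\gamma(z')|\le C\delta$, and the conditional second moment of $N_{il}$ is at most $C\rho^p$. So the expected variance of the statistic given the screening sample is at most $C\rho^p\delta/n$. Its conditional mean is a sum of $n'$ i.i.d. terms, each bounded by $C\rho^p/n$ and with first absolute moment at most $C\rho^p\delta/n$. That sum also has variance at most $C\rho^p\delta/n$.

Therefore $\sigma^2\le C/(n\rho^p\delta)\le C\delta^{2s}$, and Lemma A.1 applies. ∎

### B.4 Proof of Proposition 1

Our proof proceeds in six steps.

**Step 1.** *Two reward models with different values.*

Choose a smooth function $\Phi$ that equals zero on $(-\infty,-1]$ and one on $[1,\infty)$. Put $b(t)=1\{t>0\}-\Phi(t)$. By adding smooth functions supported in $(-1,0)$ and $(0,1)$, arrange that
$$\int_{-1}^0t^jb(t)\,dt=\int_0^1t^jb(t)\,dt=0,\qquad j=0,\dots,p.\tag{11}$$

Fix two distinct numbers strictly between $\max\{\kappa,1/(2m)\}$ and $1/m$. One of them, $\gamma_0$, is at distance at least $c$ from $\int\pi(1|x)dx$. Our boundaries $\gamma$ will be uniformly within $o(1)$ of $\gamma_0$. The policy chooses action 1 when $x_p\le\gamma(x')$, action $a\ge3$ when $(a-1)/m<x_p\le a/m$, and action 2 otherwise.

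Under the null, $g=0$ and $\beta=0$. Under the alternative, with $\eta=c_0\delta^s$,
$$g(x)=-\eta\,\Phi\big((x_p-\gamma(x'))/\delta\big),\qquad\beta_2=\dots=\beta_m=\eta.$$
The logged reward then has mean $\eta\,b((x_p-\gamma(x'))/\delta)$. We take $c_0$ small enough that $|\eta b|\le1/2$.

The value is zero under the null. By (11), under the alternative it is $\eta\big(\int\gamma-\int\pi(1|x)dx\big)$, whose absolute value is at least $c\eta$. A lower bound of order $\delta^s$ follows if, for some prior on $\gamma$, the laws of everything the procedure sees are within total variation $1/2$.

For $\gamma\equiv\gamma_0$, calls are uninformative, and the Kullback–Leibler (KL) divergence is at most $Cn\delta\eta^2$. Taking $\delta=n^{-1/(2s+1)}$ and $c_0$ small proves the bound $c\,r_n^*$. It remains to treat $d>2s\alpha$. Since the minimax error decreases in $Q$, we may assume $Q_\alpha^0\le Q\le Q_\alpha^*$.

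**Step 2.** *A random boundary.*

Let $\ell=1/\lceil n^{1/(d+\alpha)}\rceil$, $h=\ell^\alpha$ and $\rho=(Q/Q_\alpha^*)^{1/(p+1)}$. Define $\delta$ by (10), and put $\varepsilon=\delta/h\le\rho\le1$.

Partition $[0,1]^d$ into cells of side $\ell$ with centers $z_j$. With independent $\xi_j\sim q$ as in Section A.3, set
$$\gamma(x')=\gamma_0+h\sum_j(\zeta\xi_j)\big((x'-z_j)/\ell\big).$$
If $q$ has sufficiently small support around zero, then $|\gamma-\gamma_0|\le h$ and $\|\gamma\|_\alpha\le L$.

Derivatives of $\gamma$ of order $r\ge1$ are $O(h\ell^{-r})$, which is $O(\delta^{1-r})$ since $\delta\le h\le\ell$. So derivatives of $g$ of order $r$ are $O(\eta\delta^{-r})$, and $\|g\|_s\le L$ for small $c_0$. Both models are admissible.

**Step 3.** *Reduction to independent blocks.*

Color the cells with $2^d$ colors according to the parities of their coordinates. Pass from the null to the alternative by switching on the mean reward above the cells of one color at a time. The intermediate laws need not satisfy our assumptions. By the triangle and Pinsker inequalities, it suffices to make the KL divergence of each switch a small constant.

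Fix a color. Reveal all contexts and all $\xi_j$ of the other colors, and condition on them. For a cell $j$ of the fixed color, its *block* is
$$\{x\in\mathcal X:|x'-z_j|_\infty<\ell,\ |x_p-\gamma_0|\le2h\}.$$
The blocks are disjoint. Observations and calls outside them carry no information about the switch or the hidden $\xi_j$. We strengthen the simulator so that a call in block $j$ *opens* it, revealing $\xi_j$.

Let $O_j$ be the actions and rewards in block $j$. The pairs $(O_j,\xi_j)$ are conditionally independent under both laws. Let $K_j$ be the KL divergence between the laws of $O_j$ after and before the switch. Let $K_j'$ be that between the corresponding posteriors of $\xi_j$ given $O_j$. By the chain rule, the divergence of the switch is at most
$$E\sum_jK_j+E\sum_{j\text{ opened}}K_j'.\tag{12}$$
This allows the choice of blocks to depend on all rewards and earlier answers.

Rescale one block by $u=(x'-z_j)/\ell$ and $y=(x_p-\gamma_0)/h$. Given the number $N$ of its observations, we are in the setting of Lemma A.4. The variable $N$ is binomial with mean at most $2^{p+1}$, so $E[C^N]$ is bounded for every fixed $C$.

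Given $\xi$, observation $i$ contributes the likelihood factor
$$1\{A_i\text{ agrees with the sign of }t_i(\xi)\}\cdot\tfrac12\big(1+\iota_i\,\eta\,Y_i\,b(t_i(\xi)/\varepsilon)\big).$$
Here $\iota_i\in\{0,1\}$ records whether the reward is switched on at $u_i$. The switch changes $\iota_i$ from zero to one for core points and leaves the rest unchanged. The likelihood ratio $\mathcal R(\xi,O)$ therefore satisfies
$$2^{-N}\le\mathcal R\le2^N,\qquad|\mathcal R-1|\le C^N\eta\,1\{|t_i|\le\varepsilon\text{ for some core point }i\}.\tag{13}$$

**Step 4.** *The log contributes $EK_j\le C\eta^2\varepsilon^{p+1}$.*

Let $p_0$ and $p_1$ be the laws of $O_j$ before and after the switch. By (13),
$$K_j\le\sum_O\frac{(p_1(O)-p_0(O))^2}{p_0(O)}\le C^N\eta\sum_O|p_1(O)-p_0(O)|.$$
Switch the core points one at a time. This writes $p_1(O)-p_0(O)$ as a sum of at most $N$ terms. Each is $C\eta$ times an integral of the form in Lemma A.4, with $B$ proportional to the restriction of $b(\cdot/\varepsilon)$ to one side of zero. Its moments vanish by (11). There are at most $4^N$ values of $O$. Apply the lemma and average over $N$.

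**Step 5.** *We have $K_j'\le C\eta^2\varepsilon/\rho+\eta^2U_j$, where $U_j\ge0$ and $EU_j\le C\varepsilon\rho^p$.*

Let $\mathcal F$ consist of the contexts, the actions and the revealed parameters. Its law is the same before and after the switch. Bound $K_j'$ by the chi-square divergence, which is $\operatorname{Var}_0(\mathcal R|O)/E_0[\mathcal R|O]^2$ under the law before the switch. Conditioning on rewards changes a posterior probability by a factor of at most $3^N$. So (13) gives
$$K_j'\le C_1^N\eta^2\max_{i\in\text{core}}\Pr(|t_i|\le\varepsilon\mid\mathcal F)\tag{14}$$
for a constant $C_1\ge1$.

Put $\rho_N=\min\{1,C_1^N\rho\}$. Let $\bar\tau$ be the largest member of $\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ not exceeding $\rho_N$. For $\tau$ in this sequence, let $H_\tau$ be the $L^2[0,\tau]$ projection of $1_{(0,\varepsilon]}$ onto polynomials of degree at most $p$, extended by zero. Then $|H_\tau|\le C\varepsilon/\tau$, and almost everywhere
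$$1_{(0,\varepsilon]}=H_{\bar\tau}+\sum_{\tau<\bar\tau}(H_\tau-H_{2\tau}).$$

Each difference is supported in $[0,2\tau]$ and has vanishing moments up to order $p$. Apply Lemma A.4 at scale $2\tau$, with sign indicators as the $F_i$, and sum over the $2^N$ action patterns. This gives
$$E\Big[1\{i\in\text{core}\}\,\big|E[(H_\tau-H_{2\tau})(t_i)\mid\mathcal F]\big|\ \Big|\ N\Big]\le C^N\varepsilon\tau^p.$$
The interval $[-\varepsilon,0]$ is treated in the same way. Summing over $\tau$ and $i$, the maximum in (14) is at most $C\varepsilon/\rho_N$ plus a nonnegative $\mathcal F$-measurable variable whose mean given $N$ is at most $C^N\varepsilon\rho^p$.

Finally, considering the cases $C_1^N\rho\le1$ and $C_1^N\rho>1$ separately gives
$$C_1^N\varepsilon/\rho_N\le\varepsilon/\rho+C_1^N\varepsilon\,(C_1^N\rho)^p.$$
Put all terms except $\varepsilon/\rho$ into $U_j$ and average over $N$.

**Step 6.** *Conclusion.*

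There are at most $CQ_\alpha^*$ blocks, and at most $Q=Q_\alpha^*\rho^{p+1}$ are opened. By Steps 4 and 5, (12) is at most
$$C\eta^2\big(Q_\alpha^*\varepsilon^{p+1}+Q\varepsilon/\rho+Q_\alpha^*\varepsilon\rho^p\big)\le C\eta^2Q_\alpha^*\varepsilon\rho^p\le Cc_0^2\,n\rho^p\delta^{2s+1}\le Cc_0^2.$$
Here we used $\varepsilon\le\rho$, $Q_\alpha^*\asymp nh$ and (10). For small $c_0$, the null and the alternative are within total variation $1/2$. By Step 1, the minimax error is at least $c\delta^s\asymp n_\alpha(Q)^{-s/(2s+1)}$. ∎
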